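# PARALLELISING A DENSE LINEAR RECURRENCE IN TIME IS AS HARD AS MATRIX MULTIPLICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dense linear recurrence with $n$ states costs $n^2$ multiplications per token when run sequentially, and one $n\times n$ matrix product per token when run as a parallel scan. Diagonal state-space models, structured linear controlled differential equations (CDEs) and the recent tensor-decoupled CDE all restrict the transition to avoid this gap. They assume that no better parallel algorithm exists. We prove this assumption in two broad models of exact computation. Let $\omega$ be the exponent of matrix multiplication. First, a chunked algorithm that uses few rounds, and communicates less than a small constant fraction of its input, needs $\Omega(n^\omega)$ operations per token. This holds even with arbitrary smooth activations and free linear maps. Second, with no limit on communication, a depth-$D$ circuit whose products respect time order needs $\Omega(\min\{n^\omega,n^2L/D\})$ multiplications per token on sequences of length $L$. The ordinary scan attains the exponent $\omega$, so in both models highly parallel evaluation with nearly sequential work is possible if and only if $\omega=2$. We also determine the parallel exponent of diagonal-plus-low-rank transitions, and show that the level-by-level schedule of tensor-train CDEs cannot be shortened by more than a constant factor without paying for matrix multiplication.

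## 1 INTRODUCTION

Selective state-space models (SSMs) and linear CDEs update a state by an input-dependent linear map, $h_t=h_{t-1}A_t$ (Gu & Dao, 2023; Muca Cirone et al., 2024). Linear maps compose associatively, so a scan evaluates the recurrence in logarithmic depth (Kogge & Stone, 1973). For dense transitions, however, the scan replaces each matrix–vector product by a matrix–matrix product.

Much of the design of these models is a response to that cost. Transitions are made diagonal, block-diagonal or low-rank (Yang et al., 2024; Walker et al., 2025), and parallel solvers for nonlinear recurrences discard off-diagonal Jacobian entries (Gonzalez et al., 2024). The tensor-decoupled CDE (TD-CDE) of Anonymous (2027) takes another route. It runs one diagonal scan per level and mixes channels between levels through tensor-train (TT) cores. It thereby parallelises a noncommutative recurrence without ever multiplying two matrices.

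This raises a question about algorithms. TD-CDE shows that several cheap rounds can replace one expensive scan. Could some other multi-round scheme do the same for *every* dense recurrence? A hardness proof for the output function cannot answer this, because the function is easy to compute sequentially. Any lower bound must come from the parallel schedule.

We show that such a scheme must contain a matrix multiplication algorithm. We make three contributions:

1. **A round–communication–work lower bound.** In a $D$-round chunked algorithm, all but $2D+1$ chunks either broadcast a constant fraction of their input size or spend $\Omega(n^\omega)$ operations per token (Theorem 4.1).
2. **A depth–work lower bound.** For circuits whose products respect time order, a speed-up by a factor $k$ multiplies the work by $\Omega(\min\{k,n^{\omega-2}\})$, whatever the communication (Theorem 4.2).
3. **Consequences for architectures.** We obtain bounds for arbitrary stacks of associative scans, for diagonal-plus-low-rank (DPLR) transitions, and for the graded recurrence of TD-CDE (Section 5).

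## 2 RELATED WORK

**Expressivity of Parallel Sequence Models.** Muca Cirone et al. (2024) and Walker et al. (2025) study which path functionals structured linear CDEs can express. Heo et al. (2026) relate depth to Lie algebra extensions, and Merrill et al. (2026) bound the circuit depth of linear recurrent networks. The closest lower bound is that of Zubić et al. (2026). They view a multi-layer SSM as a communication protocol and bound its finite-precision state size through pointer chasing. We share the protocol viewpoint, but bound arithmetic work.

**Lower Bounds for Parallel Recurrences.** Hyafil & Kung (1977) prove a constant-factor work penalty for parallelising scalar recurrences. Snir (1986) gives size–depth trade-offs for prefix circuits with a black-box operation. Solomonik et al. (2014) trade synchronisation, communication and computation for a fixed dependency graph, and Langberg et al. (2020) bound the communication of matrix–vector chains on a line network. To our knowledge, no earlier result derives matrix multiplication hardness from the requirement that such a chain be evaluated in parallel.

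**The Transitive-Closure Bottleneck.** The Boolean version of our recurrence is reachability in a layered graph, where the same gap is known as the transitive-closure bottleneck (Karp & Ramachandran, 1990). There it can be partly overcome: Jambulapati et al. (2019) achieve nearly linear work at depth $(Ln)^{1/2+o(1)}$. See also Kogan & Parter (2026). In our models, a real-valued analogue for long sequences would imply $\omega=2$.

**Proof Techniques.** Rank arguments for smooth protocols go back to Abelson (1980), and our induction over rounds is modelled on pointer chasing (Nisan & Wigderson, 1993). Extracting low-order Taylor terms from a program is due to Strassen (1973). Degenerating subspaces of the matrix multiplication tensor to staircase shapes follows Landsberg & Michałek (2018).

## 3 METHOD

**Scope.** All results concern exact real arithmetic. We count only nonlinear operations, so the lower bounds also apply to total work. They are expressed through the true exponent $\omega\in[2,3]$ and assume nothing about its value. Throughout, $c=10^{-7}$; we have not optimised this constant.

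### 3.1 Target recurrence

Let $M_n$ denote the real $n\times n$ matrices. Fix a nonzero row vector $h_0$ and a nonzero column vector $\theta$. The tokens are $A_1,\dots,A_L\in M_n$, and the target is a single read-out of the final state:

$$f=h_0A_1A_2\cdots A_L\,\theta. \tag{1}$$

### 3.2 Chunked protocols

Cut the sequence into $p$ consecutive nonempty chunks. Worker $j$ holds the data $x_j$ of chunk $j$, which has $m_j$ tokens. In round $\ell=1,\dots,D$ it broadcasts a real vector

$$y_j^\ell=\varphi_j^\ell(x_j;\,y^{<\ell}). \tag{2}$$

Here $y^{<\ell}$ collects all earlier broadcasts, and $\varphi_j^\ell$ is $C^\infty$ near the arguments that occur. The protocol *computes* $f$ on a set of inputs if the full transcript $y$ determines $f$ on that set.

**Communication.** We write $b_j$ for the total number of reals that worker $j$ broadcasts.

**Work.** A *nonlinear operation* evaluates $\sigma(a,b)$, where $\sigma$ is any smooth function of two scalars and $a,b$ are affine combinations of inputs and earlier results. Worker $j$ has work $s_j$ if, for every fixed transcript, the map $x_j\mapsto(\varphi_j^\ell(x_j;y^{<\ell}))_{\ell\le D}$ has a straight-line program with at most $s_j$ nonlinear operations.

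Thus linear maps are free, as is all computation on the transcript. A product, quotient or activation costs one unit. A worker may itself be a cluster with unlimited internal communication.

**Branching.** Finitely many sign tests, as in ReLU or pivoting, are allowed. A continuous function on an open set either vanishes identically or has constant nonzero sign on an open subset. Applying this test by test gives an open set on which the algorithm follows one branch. The same holds within any affine family of inputs.

### 3.3 Ordered circuits

An *ordered circuit* is an arithmetic circuit on the entries of the tokens, with unrestricted affine combinations. In each product gate, every token feeding one factor must precede every token feeding the other. Its size is the number of product gates, and its depth is the largest number of them on a path.

The class contains every scan built from a bilinear matrix multiplication algorithm, and the iterated-sum expansions in $A_t-I$. It places no limit on communication. Chunked protocols limit communication instead, and allow arbitrary arithmetic.

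## 4 THEORETICAL ANALYSIS

### 4.1 Rounds, communication and work

**Theorem 4.1 (Few rounds force matrix multiplication).** *Let $n\ge24$. Suppose a $D$-round protocol computes $f$ on some nonempty open set of inputs. Then all but at most $2D+1$ workers satisfy $b_j\ge n^2/4$ and also*

$$b_j\ge c\,m_jn^2\qquad\text{or}\qquad s_j\ge c\,m_jn^\omega. \tag{3}$$

In particular, take $p\ge8D+4$ equal chunks and total communication at most $\frac c2Ln^2$. At most $p/4$ workers are exceptional and at most $p/2$ meet the first alternative, so the total work is at least $\frac c4Ln^\omega$. The open set is arbitrary. It may consist of contractive, positive or near-identity transitions.

Each part of the statement corresponds to an algorithm:

- With $2D$ workers, sequential sweeps from both ends take $D$ rounds, $n$ broadcast numbers per worker and $n^2$ operations per token.
- A worker can broadcast all $m_jn^2$ of its inputs and do no work.
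- A worker can multiply out its chunk in $O(m_jn^{\omega+\varepsilon})$ operations and broadcast $n^2$ numbers once.

The proof first shows that a typical worker must reveal a quarter of the degrees of freedom of its chunk product, because it speaks before learning which vector it acts on. The product is never decoded. Instead, we perturb the chunk in directions invisible to the messages at first order. The third-order term then contains $\Omega(m_j)$ independent matrix products, and its rank is bounded by the worker's operation count. The proof is in Appendix B.

### 4.2 Depth versus work

**Theorem 4.2 (Small depth forces matrix multiplication).** *Let $n\ge2$ and $L\ge4$. Every ordered circuit of depth $D$ that computes $f$ has size*

$$s\ \ge\ c\,L\cdot\min\Big\{n^\omega,\ n^2\,\frac LD\Big\}. \tag{4}$$

A balanced tree of matrix products has depth $\lceil\log_2L\rceil$ and size $O(Ln^{\omega+\varepsilon})$. The optimal size is therefore $Ln^{\omega+o(1)}$ throughout the range $\lceil\log_2L\rceil\le D\le L/n^{\omega-2}$. The proof is in Appendix C.

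## 5 CONSEQUENCES FOR SEQUENCE MODELS

We consider three ways of trying to avoid the cost: a different scan, a low-rank transition, and a graded state. The proofs are in Appendix D.

### 5.1 Can a different associative operation help?

Consider a stack of $D$ layers. Each layer applies a token-wise map to the token and the earlier layers' outputs at that position. It then scans the results, forwards or backwards, under any associative operation. Let $a$ be the sum of the operand dimensions. Let $S$ bound the nonlinear operations in one application of every token-wise map, every associative operation and the read-out.

**Corollary 5.1 (Stacks of scans).** *Let $n\ge24$ and $L\ge(2D+5)(1+a/(cn^2))$. If the read-out at the last position equals $f$ on a nonempty open set, then $a\ge n^2/4$ and $S\ge\frac c2n^\omega$.*

On long sequences, neither extra layers nor a new algebraic structure can lower the exponents of the dense scan.

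### 5.2 What do low-rank transitions cost?

**Corollary 5.2 (DPLR transitions).** *Let $n\ge24$ and $1\le\rho\le n$. Let the tokens be $2n\times2n$ diagonal-plus-rank-$\rho$ matrices in factored form, and let every $m_j\ge\lceil n/\rho\rceil$. Suppose a $D$-round protocol computes the final state from $h_0=e_1$ on all inputs. Then all but $2D+1$ workers satisfy*

$$b_j\ge\tfrac c4\,m_j\rho n\qquad\text{or}\qquad s_j\ge\tfrac c4\,m_j\rho\,n^{\omega-1}.$$

*One round suffices with $b_j=4n^2$ and $s_j=O(m_j\rho\,n^{\omega-1+\varepsilon})$.*

The sequential cost is $O(\rho n)$ per token. Low rank thus lowers both costs, but leaves their ratio at $n^{\omega-2+o(1)}$.

### 5.3 Can the graded schedule be shortened?

Without decay, the endpoint scheme of TD-CDE with $K$ levels and bond dimension $R$ has the form

$$H_t^{(k)}=H_{t-1}^{(k)}+H_{t-1}^{(k-1)}B_t^{(k)},\qquad H^{(0)}\equiv h_0,\qquad H_0^{(k)}=0\quad(1\le k\le K). \tag{5}$$

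Here $B_t^{(k)}\in M_R$ is the $k$-th core contracted with the increment. We take $KR^2$ channels and cores that make these matrices independent inputs. Evaluating one level per round takes $K$ rounds, $KR$ broadcast numbers per worker and $KR^2$ operations per token.

**Corollary 5.3 (TT recurrences).** *Let $K=3q$ and $R\ge24$. Suppose a $D$-round protocol computes $H_L^{(K)}\theta$ on all inputs. Group its chunks into $q$ consecutive segments, of lengths $m_j\ge5$. Then all but $2D+1$ segments broadcast at least $c\,m_jR^2$ numbers or perform at least $c\,m_jR^\omega$ operations. The same holds for the order-$K$ TT signature functional of the piecewise-linear input path.*

For fixed $K$ and small communication, the work exponent in $R$ is therefore $2$ with $K$ rounds, and at least $\omega$ with fewer than $K/6-1$ rounds.

## 6 CONCLUSION

The composition cost that motivates diagonal, structured and decoupled sequence models is inherent in both models studied here. Parallel-in-time evaluation of a dense recurrence costs one matrix multiplication per token, in the sense of exponents. TD-CDE avoids this through its grading, and needs a number of rounds proportional to its number of levels.

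Three cases remain open. We do not cover circuits that combine unordered products with heavy communication. We do not cover approximation to a fixed tolerance, where forgetting can make parallel evaluation cheap. Finally, our bounds use tokens with at least order $n$ free parameters, and say nothing about dense CDEs with only a few input channels.

## A PRELIMINARIES

For a subspace $N\subseteq M_n$, let $N^\perp=\{\Lambda:\operatorname{tr}(\Lambda M)=0\text{ for all }M\in N\}$. The trilinear form of $g$ independent $k\times k$ matrix products is

$$T_{g,k}(U,V,W)=\sum_{a=1}^g\operatorname{tr}(U_aV_aW_a).$$

We use three published results.

- **Flanders (1962).** A subspace of $M_n$ whose elements all have rank at most $r$ has dimension at most $rn$.
- **Schönhage (1981).** The complex border rank of $T_{g,k}$ is at least $gk^\omega$. The exponent $\omega$ is the same over $\mathbb R$ and $\mathbb C$ (Bürgisser et al., 1997, Ch. 15).
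- **Borel's fixed-point theorem** (Borel, 1991). A connected solvable algebraic group acting on a nonempty complex projective variety has a fixed point.

**Lemma A.1 (Propagation).** *Let $N\subseteq M_n$ have codimension less than $n^2/4$. Let $\mathcal S$ be a set of row vectors whose span has dimension greater than $n/2$. Then $\dim(uN)>n/2$ for some $u\in\mathcal S$.*

*Proof.* Choose independent $u_1,\dots,u_k\in\mathcal S$ with $k>n/2$. The map $M\mapsto(u_1M,\dots,u_kM)$ is onto and sends $N$ into $\prod_iu_iN$. Hence $\operatorname{codim}N\ge\sum_i(n-\dim u_iN)$. If every $\dim u_iN\le n/2$, this exceeds $n^2/4$. □

**Lemma A.2 (Matrix multiplication survives linear constraints).** *Suppose the restriction of $T_{g,k}$ to a product of subspaces $E_1\times E_2\times E_3$ has rank at most $r$.*

*(a) If $k=3h$ and each $E_i$ has codimension at most $e$, then $r\ge(g-3e/h^2)\,h^\omega$.*

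*(b) If $g=1$, $k\ge2$, $\dim E_1\ge k^2/4$, $E_2=M_k$ and $\operatorname{codim}E_3\le k^2/32$, then $r\ge(k/16)^\omega$.*

*Proof.* Complexify. The triples of subspaces with the given dimensions on which $T_{g,k}$ has border rank at most $r$ form a nonempty subset of a product of Grassmannians. This subset is Zariski closed, as one sees by choosing bases on affine charts.

Let invertible upper triangular matrices act separately on each summand by

$$(U_a,V_a,W_a)\mapsto(B_1U_aB_2^{-1},\,B_2V_aB_3^{-1},\,B_3W_aB_1^{-1}).$$

This action preserves $T_{g,k}$. By Borel's theorem, we may assume that the $E_i$ are invariant and that the restriction has border rank at most $r$.

On each of the three spaces, the diagonal matrices act on the matrix units by distinct characters. So each $E_i$ is spanned by matrix units. Triangular invariance then gives a staircase property: if the unit $(i,j)$ is missing in some summand, so are all $(k-i+1)j$ units $(i',j')$ of that summand with $i'\ge i$ and $j'\le j$.

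(a) A missing unit in the middle block $h<i,j\le2h$ forces more than $h^2$ missing units in its summand. Hence all three middle blocks are complete in at least $g-3e/h^2$ summands. Restrict to those blocks and apply Schönhage's bound.

(b) Put $a=\lceil k/8\rceil$. If $E_1$ missed the unit $(a,k-a+1)$, its dimension would be at most $2k(a-1)<k^2/4$. So $E_1$ contains every unit $(i,j)$ with $i\le a$ and $j>k-a$.

The space $E_3$ contains every unit $(l,i)$ with $l\le k/2$ and $i>a/2$, since otherwise it would miss more than $k^2/32$ units. Restrict $\sum U_{ij}V_{jl}W_{li}$ to

$$a/2<i\le a,\qquad j>k-a,\qquad l\le k/2.$$

This is a matrix multiplication tensor with all sides at least $k/16$, and Schönhage's bound applies. □

## B PROOF OF THEOREM 4.1

The proof has four steps. We show that (i) most workers reveal much of their product, (ii) anything revealed has a cheap cubic term, and (iii) this cubic term contains many matrix products. Step (iv) combines the bounds.

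### B.1 Setup

We treat the more general target

$$f=h_0P_1(x_1)\cdots P_p(x_p)\,\theta,$$

where each $P_j$ is a smooth submersion into the invertible matrices. For (1), $P_j$ is the chunk product, and we restrict to invertible tokens. Put

$$u_j=h_0P_1\cdots P_j,\qquad u_j'=P_j\cdots P_p\theta.$$

Regard the transcript as a function of the whole input, and write $\partial_j$ for the derivative in $x_j$. Define

$$K_j^\ell=\ker\partial_jy^{\le\ell},\qquad N_j^\ell=dP_j(K_j^\ell)\subseteq M_n.$$

Thus $N_j^\ell$ consists of the first-order changes of $P_j$ that are invisible for $\ell$ rounds. These spaces decrease with $\ell$, and $N_j^0=M_n$.

The rank of a continuous matrix function is constant on some open subset of any nonempty open set. Shrink the domain to a product of open sets on which the maps

$$y^{\le\ell},\qquad(y^{\le\ell},P_j),\qquad(y^{\le\ell},u_j),\qquad(y^{\le\ell},u_j')$$

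have constant rank in $x_j$, for all $j$ and $\ell$. The dimensions of $N_j^\ell$, $u_{j-1}N_j^\ell$ and $N_j^\ell u_{j+1}'$ are differences of these ranks, so they are constant too.

Induction on the rounds in (2) gives two facts.

**(R1)** If changing $x_i$ alone preserves the transcript, and changing $x_j$ alone preserves it, then making both changes preserves it.

**(R2)** We have $K_j^\ell=\bigcap_{r\le\ell}\ker\partial_{x_j}\varphi_j^r(x_j;y^{<r})$, where the second argument of $\varphi_j^r$ is held fixed. In particular, $K_j^\ell$ depends only on $x_j$ and $y^{<\ell}$, and it has codimension at most $b_j$.

Call worker $j$ *silent* if $\operatorname{codim}N_j^D<n^2/4$.

### B.2 Step (i): most workers are not silent

**Lemma B.1.** *At most $2D+1$ workers are silent.*

*Proof.* We first prove an implication. For $i<j$, $\ell<D$ and $j$ silent,

$$\dim(u_{i-1}N_i^\ell)>n/2\quad\Longrightarrow\quad\dim(u_{j-1}N_j^{\ell+1})>n/2. \tag{6}$$

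Move $x_i$ along its level set of $y^{\le\ell}$, keeping the other inputs fixed. By the constant rank theorem, this level set is a manifold with tangent space $K_i^\ell$. The span of the values taken by $u_{j-1}$ therefore contains $u_{i-1}N_i^\ell P_{i+1}\cdots P_{j-1}$, and so has dimension greater than $n/2$.

By (R2), $N_j^{\ell+1}$ stays fixed during this motion. Its codimension is less than $n^2/4$. Lemma A.1 gives the conclusion of (6) at one point, and constancy of the dimension gives it everywhere.

Now suppose that $2D$ of the workers $2,\dots,p-1$ are silent. We have $\dim(h_0N_1^0)=n$. Apply (6) along the first $D$ of these workers, and its mirror image from worker $p$ along the last $D$. This gives $i<j$ with

$$\dim(u_{i-1}N_i^D)>n/2,\qquad\dim(N_j^Du_{j+1}')>n/2.$$

Move $x_i$ and $x_j$ independently along their level sets of the full transcript. By (R1), the value $f=u_iMu_j'$ stays constant, where $M=P_{i+1}\cdots P_{j-1}$ is fixed and invertible. The mixed derivative gives

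$$(u_{i-1}N_i^D)\,M\,(N_j^Du_{j+1}')=0.$$

This is impossible, because the two dimensions sum to more than $n$. So at most $2D-1$ interior workers are silent. □

### B.3 Step (ii): revealed functionals have cheap cubic terms

Fix an input and a worker $j$. For $\Lambda\in M_n$, let $\kappa_\Lambda(X)$ be the homogeneous cubic Taylor term of $\operatorname{tr}(\Lambda P_j(x_j+X))$. Put

$$E=K_j^D\cap\ker dP_j,\qquad\text{so that}\qquad\operatorname{codim}E\le b_j+n^2.$$

**Lemma B.2.** *If $\Lambda\in(N_j^D)^\perp$, then $\kappa_\Lambda|_E$ is a sum of at most $3s_j$ products of three linear forms.*

*Proof.* We compute with Taylor expansions in $X\in E$, modulo terms of degree at least four.

First hold the transcript at its base value and run the program of worker $j$ on $x_j+X$. For each nonlinear operation $\sigma(a,b)$, let $a_1,b_1$ be the linear terms of its arguments. Let $I$ be the ideal generated by all the forms $a_1^2$, $a_1b_1$ and $b_1^2$. It is homogeneous and has at most $3s_j$ generators.

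Every value in the program is congruent modulo $I$ to its affine part. Indeed, suppose $a\equiv a_0+a_1$ and $b\equiv b_0+b_1$. Then $\sigma(a,b)\equiv\sigma(a_0+a_1,b_0+b_1)$, and every term of order at least two in $(a_1,b_1)$ lies in $I$. By (R2), the messages produced by this program have zero linear term on $E$. They are therefore constant modulo $I$.

Now let the transcript respond to $X$. If $y^{<\ell}$ is constant modulo $I$, then modulo $I$ we may replace it by its base value in (2). The other workers' round-$\ell$ messages become constant, and worker $j$'s message is covered by the previous paragraph. By induction, the change $\delta y$ of the whole transcript lies in $I$.

The functional $\operatorname{tr}(\Lambda\,dP_j)$ vanishes on $\ker\partial_jy$, so it equals $\lambda\circ\partial_jy$ for some linear functional $\lambda$. By the constant rank theorem, $x_j\mapsto(y,P_j)$ locally has a submanifold as its image. The functional $\operatorname{tr}(\Lambda\,\delta P_j)-\lambda(\delta y)$ annihilates the tangent space of this submanifold. Hence

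$$\operatorname{tr}(\Lambda\,\delta P_j)-\lambda(\delta y)=O\big(\|\delta P_j\|^2+\|\delta y\|^2\big).$$

On $E$, both $\delta P_j$ and $\delta y$ are $O(\|X\|^2)$, so the right side is $O(\|X\|^4)$. Thus $\operatorname{tr}(\Lambda\,\delta P_j)\in I$. Its cubic term is a sum of the generators of $I$, each multiplied by a linear form. □

### B.4 Step (iii): the cubic term contains independent products

Put $h=\lfloor n/12\rfloor$, $k=3h$ and $g=\lfloor m_j/5\rfloor$. Since $n\ge24$, we have $h\ge n/18$ and $k\le n/4$.

**Lemma B.3.** *Let $P_j$ be a product of $m_j$ invertible tokens, and let $\operatorname{rank}\Lambda\ge k$. There are linear maps $\iota_1,\iota_2,\iota_3$ from $(M_k)^g$ to the input space of worker $j$ such that the part of $\kappa_\Lambda(\iota_1U+\iota_2V+\iota_3W)$ that is linear in each of $U,V,W$ equals $T_{g,k}$.*

*Proof.* Number the chunk's tokens $A_1,\dots,A_m$ and put $G_t=A_1\cdots A_t$, with $G_0=I$. Write the perturbed tokens as $G_{t-1}^{-1}(I+X_t)G_t$. This is a linear change of the perturbation variables, and

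$$\operatorname{tr}(\Lambda P_j)=\operatorname{tr}\Big(\Gamma\prod_t(I+X_t)\Big),\qquad\Gamma=G_m\Lambda.$$

Choose $n\times k$ matrices $\alpha,\gamma$ and $k\times n$ matrices $\beta,\zeta$ with

$$\zeta\Gamma\alpha=I_k,\qquad\beta\gamma=I_k,\qquad\zeta\gamma=0.$$

This is possible because $\operatorname{rank}\Gamma\ge k$ and $2k\le n$. For each $a\le g$, put

$$\bar U=\alpha U_a\beta,\qquad\bar V=\gamma V_a\beta,\qquad\bar W=\gamma W_a\zeta. \tag{7}$$

Give the $a$-th group of four consecutive $X_t$ the values

$$\bar U,\quad\bar W,\quad\bar V,\quad-\bar U-\bar V-\bar W,$$

and set the remaining $X_t$ to zero.

Each group sums to zero, so its product has no linear term. The cubic term of the full product is therefore the sum of the groups' cubic terms. For one group, this term is

$$\bar U\bar W\bar V-(\bar U\bar W+\bar U\bar V+\bar W\bar V)(\bar U+\bar V+\bar W).$$

Its trilinear part is $-\bar U\bar V\bar W-\bar W\bar V\bar U$. By (7), $\bar W\bar V=0$ and $\operatorname{tr}(\Gamma\bar U\bar V\bar W)=\operatorname{tr}(U_aV_aW_a)$. Replacing $U$ by $-U$ corrects the sign. □

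### B.5 Step (iv): proof of the theorem

Let $j$ be a worker that is not silent. Lemma B.1 excludes at most $2D+1$ workers. Since $dP_j$ is onto, (R2) gives

$$b_j\ge\operatorname{codim}N_j^D\ge n^2/4.$$

Suppose that $b_j<c\,m_jn^2$. Then $m_j>1/(4c)$, so $g\ge m_j/6$. Also,

$$e:=\operatorname{codim}E\le5b_j<5c\,m_jn^2.$$

By Flanders' theorem, $(N_j^D)^\perp$ contains a matrix $\Lambda$ of rank at least $n/4\ge k$. Take the maps of Lemma B.3 and put $E_i=\iota_i^{-1}(E)$. Each $E_i$ has codimension at most $e$.

The trilinear part of a product of three linear forms has rank at most six. By Lemma B.2, $T_{g,k}$ therefore has rank at most $18s_j$ on $E_1\times E_2\times E_3$. We have $3e/h^2\le4860\,c\,m_j\le m_j/15$, so Lemma A.2(a) gives

$$18s_j\ \ge\ \Big(\frac{m_j}6-\frac{m_j}{15}\Big)\Big(\frac n{18}\Big)^\omega\ \ge\ \frac{m_jn^\omega}{10\cdot18^3}.$$

Hence $s_j\ge c\,m_jn^\omega$. □

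**Remark B.1 (Other chunk maps).** The form of $P_j$ was used only in Lemma B.3. The theorem holds for any submersions into the invertible matrices that satisfy the conclusion of that lemma.

## C PROOF OF THEOREM 4.2

Write $C=s/L$. The plan is to keep a sparse set of adjacent token pairs, and to show that the circuit must multiply the two matrices of some pair.

**Step (i): normal form.** The *span* of a gate is the smallest interval $(a,b]$ containing the tokens that feed it. Each monomial computed by an ordered circuit contains at most one variable from each token. At every gate, retain only the monomials that involve all tokens of its span.

At an affine gate, the retained part is a linear combination of the retained parts of the arguments with the same span. At a product gate, it is the product of the retained parts if the spans are adjacent, and zero otherwise. The output $f$ is unchanged.

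We may thus assume that linear gates combine equal spans, and that every product gate joins some $(a,t]$ to some $(t,b]$. Call $t$ its *split*.

The output is a polynomial in the at most $2s$ single-token linear forms that enter product gates. Its derivative along any nonzero perturbation of $A_2,\dots,A_{L-1}$ is a nonzero polynomial. Indeed, different positions contribute terms in different sets of tokens, and the vectors $h_0A_1$ and $A_L\theta$ are arbitrary. Hence $2s\ge(L-2)n^2$, and

$$C\ge n^2/4. \tag{8}$$

Put $\Delta=\lceil1536\,C/n^2\rceil$ and $p=\lfloor L/(\Delta+1)\rfloor$. If $p<2D+2$, then (8) gives

$$L<4D(\Delta+1)\le6176\,DC/n^2,$$

which proves (4). Assume from now on that $p\ge2D+2$.

**Step (ii): choosing the pairs.** For $j\le p$, choose $t_j$ independently and uniformly from $(j-1)(\Delta+1)+\{1,\dots,\Delta\}$. The token pairs $(t_j,t_j+1)$ are disjoint. Let $r_j$ count the product gates with split $t_j$. Let $e_j$ count those with span $(t_j,t_i]$ for some $i>j$.

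A given gate contributes to $\sum r_j$ with probability at most $1/\Delta$, and to $\sum e_j$ with probability at most $1/\Delta^2$. By Markov's inequality, some choice satisfies

$$\sum_jr_j\le3s/\Delta,\qquad\sum_je_j\le3s/\Delta^2.$$

We have $p\ge L/(4\Delta)$. A second application of Markov's inequality shows that more than $p/2$ indices satisfy

$$r_j\le48C,\qquad e_j\le48C/\Delta\le n^2/32. \tag{9}$$

Keep these indices and renumber them $1,\dots,q$, so that $q\ge D+2$. Call $X_j=A_{t_j}$ and $Y_j=A_{t_j+1}$ *active*, and set every other token to the identity. The output becomes

$$f=h_0X_1Y_1\cdots X_qY_q\,\theta.$$

**Step (iii): every term multiplies an interior pair.** Call a product gate a *cherry* if the span of each factor contains exactly one active token. There are two kinds:

- A cherry on $(X_j,Y_j)$ has split $t_j$.
- A cherry on $(Y_j,X_{j+1})$ has span exactly $(t_j,t_{j+1}]$, because it excludes both $X_j$ and $Y_{j+1}$.

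Restrict $Y_j$ to the subspace $E_j$ on which the left factors of all cherries of the second kind vanish. By (9), $\operatorname{codim}E_j\le n^2/32$, and $E_q=M_n$. Let $Q_j$ be the linear span of the cherries of the first kind, viewed as bilinear forms on $M_n\times E_j$. It is spanned by at most $48C$ forms of rank one.

Expand the output by distributing over linear gates. Stop at cherries and at gates with at most one active token. Each resulting term defines a binary tree on the $2q$ active tokens, with at most $D$ internal nodes on any path.

Each of the $2q-1$ internal nodes lies on a path from the root to a cherry. So the term has at least $(2q-1)/D>2$ cherries. If the term is nonzero, they are all of the first kind. Hence every nonzero term has a factor in $Q_j$ for some $1<j<q$.

**Step (iv): one pair is fully priced.** Since $f$ is multilinear, it extends to tensors $\Psi_j\in M_n\otimes E_j$ as

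$$f=h_0\,\pi(\Psi_1)\cdots\pi(\Psi_q)\,\theta,\qquad\pi(X\otimes Y)=XY.$$

For $1<j<q$, let $N_j$ be the image under $\pi$ of the tensors annihilated by $Q_j$. Step (iii) shows that

$$h_0\,X_1Y_1\,Z_2\cdots Z_{q-1}\,X_qY_q\,\theta=0 \tag{10}$$

for all $Z_j\in N_j$, all $Y_1\in E_1$ and all $X_1,X_q,Y_q\in M_n$.

Suppose every $N_j$ has codimension less than $n^2/4$. The vector $h_0X_1$ is arbitrary. Applying Lemma A.1 to $E_1,N_2,\dots,N_{q-1}$ in turn shows that the vectors $h_0X_1Y_1Z_2\cdots Z_{q-1}$ span a space of dimension greater than $n/2$. Since $X_qY_q\theta$ is arbitrary, this contradicts (10).

So some $j$ has $\dim N_j^\perp\ge n^2/4$. For $\Lambda\in N_j^\perp$, the bilinear form $\operatorname{tr}(\Lambda XY)$ vanishes on the annihilator of $Q_j$, and therefore belongs to $Q_j$. Consequently $T_{1,n}$ has rank at most $48C$ on $N_j^\perp\times M_n\times E_j$. Lemma A.2(b) gives $48C\ge(n/16)^\omega$, so $C\ge c\,n^\omega$. □

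## D PROOFS OF THE CONSEQUENCES

### D.1 Proof of Corollary 5.1

Cut the sequence into $2D+5$ nearly equal chunks, so that every $m_j>a/(cn^2)$. For each layer, a worker computes its operands and broadcasts their combination. The combination of all preceding chunks, or of all following chunks, is a function of the transcript. The worker uses it to recover its own scan outputs. In one further round, the last worker broadcasts the read-out.

This protocol has $D+1$ rounds and $s_j\le2m_jS$. Theorem 4.1 excludes at most $2D+3$ workers, so it applies to some worker other than the last. That worker has $b_j=a<c\,m_jn^2$. Hence $a\ge n^2/4$ and $2m_jS\ge c\,m_jn^\omega$. □

### D.2 Proof of Corollary 5.2

Write the state as a pair of $n$-vectors. One DPLR token can clear $\rho$ coordinates of the first half, and add their products with the corresponding rows of a matrix $A$ to the second half. Thus $\lceil n/\rho\rceil$ tokens send $(u,0)$ to $(0,uA)$, and their factors are affine in $A$.

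Alternate the two halves, and pad each chunk with identity tokens. Worker $j$ then simulates

$$\big\lfloor m_j/\lceil n/\rho\rceil\big\rfloor\ \ge\ \frac{m_j\rho}{4n}$$

dense steps. Theorem 4.1 gives the lower bound.

For the upper bound, multiply each chunk in a balanced tree. Two diagonal-plus-rank-$r$ matrices have a diagonal-plus-rank-$2r$ product. For $r\le n$, its factors can be computed with $O(n/r)$ products of $r\times r$ matrices and $O(nr)$ further operations.

The tree level of rank $r$ therefore costs $O(m_j\rho\,n\,r^{\omega-2+\varepsilon})$. Once the rank reaches $n$, there remain $O(m_j\rho/n)$ dense products. Summing over the levels proves the claim. □

### D.3 Proof of Corollary 5.3

Merge the workers of each segment, adding their work and communication. In segment $j$, use only the levels $3j-2$, $3j-1$ and $3j$. Feed $\lfloor m_j/5\rfloor$ groups of five tokens, each with a single nonzero block:

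| Token | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Level | $3j-2$ | $3j-1$ | $3j$ | $3j-1$ | $3j-2$ |
| Block | $U_a$ | $V_a$ | $W_a$ | $-V_a$ | $-U_a$ |

Set any remaining tokens to zero. By (5), each group adds $H^{(3j-3)}U_aV_aW_a$ to $H^{(3j)}$ and returns the two intermediate levels to zero. Hence

$$H_L^{(K)}\theta=h_0P_1\cdots P_q\,\theta,\qquad P_j=\sum_aU_aV_aW_a.$$

On a dense open set, each $P_j$ is a submersion with invertible values. Its cubic term is $\kappa_\Lambda=\sum_a\operatorname{tr}(\Lambda\,\delta U_a\,\delta V_a\,\delta W_a)$. The substitution (7), with $\Gamma=\Lambda$, turns this into $T_{g,k}$. Remark B.1 now gives the bound with $n=R$.

Finally, each of these increments acts on the graded state by a square-zero matrix. Its exponential therefore equals the update (5). The exact signature functional agrees with $H_L^{(K)}\theta$ on these inputs, so the same bound applies to it. □
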